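\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Extremal cross-polytopes: two rhombi and two squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\xi_1, \dots, \xi_n$ be independent standard normal variables. Ambrus
proved that on the Euclidean unit sphere, $\E \max_i |u_i \xi_i|$ is largest
when $u$ has at most two non-zero coordinates, and smallest when all the
$|u_i|$ are equal. We give a short proof of this theorem, including the cases
of equality, which involves no differentiation. The maximum is found by
averaging over signs. The minimum follows from a pointwise inequality between
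the support functions of two rhombi and two squares in the plane.
\end{abstract}

\maketitle

\section{Context and motivation}

Let $K \subset \R^n$ be a convex body, and let $r_i(K)$ be the radius of the
largest $i$-dimensional ball contained in $K$. Henk and Hern\'andez Cifre
\cite{HC08} estimated the intrinsic volumes $V_i(K)$ from below in terms of
these radii. Their method compares $K$ with the orthogonal cross-polytope
\[
C_n(u) = \conv (\pm u_1 e_1, \dots, \pm u_n e_n)
\]
whose half-axes are $u_i = r_i(K)$. For $V_1$, which is proportional to the
mean width, it leads to the task of minimising $V_1(C_n(u))$ over the unit
sphere $S^{n-1}$.

This task has a probabilistic form. Throughout, $\xi = (\xi_1, \dots, \xi_n)$
has independent standard normal coordinates, and we write
\[
u \odot x = (u_1 x_1, \dots, u_n x_n), \qquad f(u) = \E \| u \odot \xi \|_\infty .
\]
The support function of $C_n(u)$ is $x \mapsto \|u \odot x\|_\infty$, and
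integration in polar coordinates gives $V_1(C_n(u)) = \sqrt{2\pi}\, f(u)$; see
\cite{A12} or \cite{KLZ15}.

\begin{problem}\label{pr1}
Find the points of $S^{n-1}$ at which $f$ is largest and smallest.
\end{problem}

The answer is due to Ambrus \cite[Theorem 1]{A12}. We state it with the complete
description of the extremal vectors.

\begin{theorem}\label{th1}
Let $n \geq 1$ and $u \in S^{n-1}$. Then $f(u) \leq \sqrt{2/\pi}$, with equality
if and only if $u$ has at most two non-zero coordinates. In particular, $f$ is
constant on $S^{n-1}$ for $n \leq 2$. For $n \geq 3$, the minimum of $f$ on
$S^{n-1}$ is attained exactly at the vectors
$(\pm 1/\sqrt n, \dots, \pm 1/\sqrt n)$.
\end{theorem}

Ambrus also treated dependent coordinates \cite[Theorem 2]{A12}.

\begin{theorem}\label{th2}
Let $X$ be a centred Gaussian vector in $\R^n$ whose covariance matrix $\Sigma$
has trace $1$. Then
\[
\sqrt{2/(\pi n)} \leq \E \|X\|_\infty \leq \sqrt{2/\pi}\,.
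\]
The upper bound is attained if and only if $\Sigma$ is diagonal with at most two
non-zero entries. The lower bound is attained if and only if
$|X_1| = \dots = |X_n|$ almost surely.
\end{theorem}

The only earlier proof of Theorem~\ref{th1} that we know of is the one in
\cite{A12}. There, $f$ is expressed as an integral involving a product of error
functions. Its critical points are studied by Lagrange multipliers, integration
by parts and a monotonicity lemma for the error function. A second computation
of the same kind then compares the $n$ candidates for the extrema. The upper
bound of Theorem~\ref{th2} is deduced with the help of \v{S}id\'ak's
inequality~\cite{S67}.

The purpose of this note is to replace these steps by two pointwise inequalities
between piecewise linear functions, \eqref{pair} and \eqref{signs} below. After
taking expectations, the terms are identified by the rotational invariance of
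the Gaussian measure. The proofs use no result from the references.

Several of the ideas are not new. In \cite[Section 3]{A12}, Ambrus outlines an
alternative, inductive approach in which a constant is inserted in the maximum.
Apart from strictness, our Lemma~\ref{lem1} is part of the initial step of that
induction. For this step he proposes Lagrange multipliers followed by an analysis
of second derivatives, and he omits the details. Equalising two coordinates at a
time is the classical method of majorisation \cite{HLP}, and \eqref{signs} is a
standard fact about random signs. Pairing a point with its mirror image is also
a familiar device; it appears in a related problem in \cite[Section 4]{KLZ15}.
Our contribution is the inequality \eqref{pair}, together with the observation
that \eqref{signs} settles the maximum, even for dependent coordinates.

\section{Proofs}

The following planar lemma is the key to the minimum.

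\begin{lemma}\label{lem1}
Let $a > b \geq 0$ and $s = \sqrt{(a^2+b^2)/2}$. Then for every $c>0$,
\[
\E \max \{ s|\xi_1|, s|\xi_2|, c \} < \E \max \{ a|\xi_1|, b|\xi_2|, c \}.
\]
\end{lemma}

\begin{proof}
Write $a = p+q$ and $b = p-q$, so that $p \geq q > 0$ and $p^2+q^2 = s^2$.
Consider the following functions of $(x,y) \in \R^2$:
\begin{align*}
M &= \max \{ a|x|, b|y| \}, & N &= \max \{ |px+qy|, |qx-py| \},\\
M' &= \max \{ b|x|, a|y| \}, & N' &= \max \{ |px-qy|, |qx+py| \}.
\end{align*}
At $(x,y) = (\xi_1, \xi_2)$, the variables $M$ and $M'$ have the same
distribution. Each of $N$ and $N'$ is defined by two orthogonal vectors of
length $s$, so each is distributed as $\max\{s|\xi_1|, s|\xi_2|\}$. Hence it
suffices to prove that
\begin{equation}\label{pair}
\max\{N,c\} + \max\{N',c\} \leq \max\{M,c\} + \max\{M',c\}
\end{equation}
on $\R^2$, with strict inequality on a non-empty open set.

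Changing the sign of $x$ or $y$, or exchanging $x$ and $y$, preserves the
unordered pairs $\{M,M'\}$ and $\{N,N'\}$. Thus we may assume that
$x \geq y \geq 0$. Then $M = ax$, and $N = px+qy$ because $|qx-py| \leq px$.
Also $N' \leq N$, because $(p-q)(x-y) \geq 0$. Setting
$\delta = q(x-y) \geq 0$, we have
\[
N = M - \delta, \qquad N' = \max\{ bx + \delta,\, ay + \delta \} = M' + \delta .
\]
Therefore the left hand side of \eqref{pair} equals
\[
\max \{ N+N',\, N+c,\, 2c \} \leq \max \{ M+M',\, M+c,\, 2c \},
\]
and \eqref{pair} follows. Finally, if $c/a < x < c/p$ and $y>0$ is small, then
$N' \leq N < c < M$. At such points the left hand side of \eqref{pair} is $2c$,
while the right hand side is at least $M + c > 2c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
We begin with the maximum. Let $\E_\eps$ denote the average over all
$\eps \in \{-1,1\}^n$. For every $z \in \R^n$,
\begin{equation}\label{signs}
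\|z\|_\infty \leq \E_\eps |\langle \eps, z \rangle| ,
\quad \text{with equality if and only if } \|z\|_1 \leq 2 \|z\|_\infty .
\end{equation}
Indeed, suppose that $|z_1| = \|z\|_\infty$, say. Averaging
$|\langle \eps, z \rangle|$ over $\eps_1$ alone gives
$\max \{ |z_1|, |\eps_2 z_2 + \dots + \eps_n z_n| \}$. This is at least $|z_1|$,
and it equals $|z_1|$ for all choices of signs exactly when
$|z_2| + \dots + |z_n| \leq |z_1|$.

For each $\eps$, the variable $\langle \eps, u \odot \xi \rangle$ is standard
normal. So \eqref{signs} yields
\[
f(u) \leq \E |\xi_1| = \sqrt{2/\pi},
\]
with equality if and only if $\|u \odot x\|_1 \leq 2 \|u \odot x\|_\infty$ for
almost every $x \in \R^n$. If $u$ has at most two non-zero coordinates, this
condition holds for every $x$. Otherwise it fails in a neighbourhood of any
point $x$ which has $x_i = 1/u_i$ whenever $u_i \neq 0$.

Now let $n \geq 3$. Being a norm, $f$ attains its minimum on $S^{n-1}$. It is
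invariant under sign changes and permutations of the coordinates, so it suffices
to show that a minimiser $u$ with non-negative coordinates has all its
coordinates equal. Suppose instead that $u_1 > u_2$. By the first part, $u$ has
at least three non-zero coordinates. Hence $c = \max_{i \geq 3} |u_i \xi_i|$ is
almost surely positive, and it is independent of $(\xi_1, \xi_2)$. Applying
Lemma~\ref{lem1} conditionally on $c$, with $s = \sqrt{(u_1^2+u_2^2)/2}$, we
obtain
\[
f(s, s, u_3, \dots, u_n) < f(u).
\]
Since $(s, s, u_3, \dots, u_n) \in S^{n-1}$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The variable $\langle \eps, X \rangle$ is centred normal with variance
$\langle \Sigma \eps, \eps \rangle$, and
$\E_\eps \langle \Sigma \eps, \eps \rangle = \tr \Sigma = 1$. By \eqref{signs}
and the Cauchy--Schwarz inequality,
\[
\E \|X\|_\infty \leq \sqrt{2/\pi}\; \E_\eps \sqrt{\langle \Sigma \eps, \eps \rangle}
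\leq \sqrt{2/\pi}\,.
\]
Equality requires $\langle \Sigma \eps, \eps \rangle$ to be independent of
$\eps$. In that case
$2\Sigma_{ij} = \E_\eps \big( \eps_i \eps_j \langle \Sigma \eps, \eps \rangle \big) = 0$
for $i \neq j$, so $\Sigma$ is diagonal. For diagonal $\Sigma$, the cases of
equality are given by Theorem~\ref{th1}.

For the lower bound we keep the argument of \cite{A12}. Some coordinate $X_j$
has variance at least $1/n$, whence
$\E\|X\|_\infty \geq \E|X_j| \geq \sqrt{2/(\pi n)}$. If equality holds, then no
variance exceeds $1/n$, so all of them equal $1/n$. Consequently
$\E |X_i| = \E \|X\|_\infty$, and $|X_i| = \|X\|_\infty$ almost surely, for
every $i$. The converse is immediate.
\end{proof}

\section{Further remarks}

The proof of Lemma~\ref{lem1} has a simple geometric meaning. The functions $M$
and $M'$ are the support functions of the rhombi $R = C_2(a,b)$ and
$R' = C_2(b,a)$. Likewise, $N$ and $N'$ are the support functions of two rotated
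copies $Q$ and $Q'$ of the square $C_2(s,s)$. We showed that
\[
Q + Q' = R + R' \quad \text{and} \quad Q \cup Q' \subset \conv (R \cup R').
\]
The first relation holds because both sides are the Minkowski sum of the same
four segments of equal length. Paired in one way, the segments span two rhombi,
and paired in another way they span two squares.

The paper \cite{A12} also considers the constraint $\|u\|_t = 1$ for
$0 < t \leq 2$, by repeating the analysis of critical points. That result
\cite[Theorem 3]{A12} follows directly from Theorem~\ref{th1}.

\begin{theorem}\label{th3}
Let $0 < t \leq 2$. On the set of $u \in \R^n$ with $\|u\|_t = 1$, the function
$f$ attains its maximum at $(1, 0, \dots, 0)$ and its minimum at
$(n^{-1/t}, \dots, n^{-1/t})$.
\end{theorem}

\begin{proof}
On this set, $n^{1/2 - 1/t} \leq \|u\|_2 \leq 1$. By Theorem~\ref{th1} and
homogeneity,
\[
n^{-1/t}\, \E \|\xi\|_\infty \leq \frac{\|u\|_2}{\sqrt n}\, \E \|\xi\|_\infty
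\leq f(u) \leq \sqrt{2/\pi}\, \|u\|_2 \leq \sqrt{2/\pi}\,.
\]
The two outer terms are the values of $f$ at the stated vectors.
\end{proof}

\end{document}
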